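\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\key}{key}

\title{Makespan Minimization on a Fixed Number of Related Machines\\ in Randomized Time $O(p_{\max}^{m+1+\eps}+n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization for $n$ jobs, with integer processing times at most $p_{\max}$, on a fixed number $m$ of related machines. For every fixed $\eps>0$, we give a bounded-error randomized algorithm that finds an optimal schedule in $O(p_{\max}^{m+1+\eps}+n)$ time. Up to $\eps$, this halves the exponent in the $\tO(p_{\max}^{2m+2}+n)$ bound of Hermelin and Shabtay. The main ingredient is a solver for integer programs with a fixed number of rows in which each job picks one of a fixed number of columns. The solver also handles $m$ unrelated machines, in randomized time $O(p_{\max}^{m-1+\eps}\cdot n^{2+\eps})$.
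\end{abstract}

\section{Introduction}

Pseudo-polynomial algorithms whose running time depends on the largest input number, rather than on the sum of all numbers, have advanced quickly. Eisenbrand and Weismantel~\cite{EW} and Jansen and Rohwedder~\cite{JR} gave such algorithms for integer linear programs (ILPs) with few constraints. Very recently, Chen, Mao, and Zhang~\cite{CMZ} and Jin and Mao~\cite{JM} solved subset sum in time almost linear in the number of items plus the largest item. The former also solve the $d$-dimensional version, with entries bounded by $\Delta$, in $O(n+\Delta^{d+\eps})$ time.

In subset sum an item is either taken or left out. In scheduling, a job chooses among $m$ machines, and for $m\ge3$ the natural encoding of this choice needs one constraint per job. In this paper we show how to handle these constraints while still paying, up to $\eps$, only one factor of $\Delta$ for each remaining row.

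\paragraph{The makespan problem.}
An instance of \threefield{Qm}{}{C_{\max}} consists of jobs $[n]=\{1,\dots,n\}$ with integer processing times $1\le p_j\le p_{\max}$, and machines $[m]$ with rational speeds $q_i>0$. A schedule is a map $\sigma:[n]\to[m]$. Writing $p(X)=\sum_{j\in X}p_j$, the \emph{load} of machine $i$ is $p(\sigma^{-1}(i))$, and we wish to minimize the makespan $\max_i p(\sigma^{-1}(i))/q_i$. Throughout, $m\ge2$ and $\eps>0$ are constants, and $\tO$ hides polylogarithmic factors. Arithmetic on input numbers takes unit time. A \emph{randomized} algorithm always respects its time bound and finds an optimal solution with probability at least $2/3$.

\paragraph{Our contribution.}
The main theorem of Hermelin and Shabtay~\cite{HS} states that \threefield{Qm}{}{C_{\max}} is solvable in $\tO(p_{\max}^{2m+2}+n)$ time.\footnote{We compare with this bound as stated, and do not use it. Lemma~1 in the February 2026 version of~\cite{HS} appears to need repair. For two unit-speed machines, processing times $1,3,3,3$, and $C=4$, placing a copy of the first and of the last job on each machine is feasible for their $\mathrm{ILP}_1$ with positive objective value, but no schedule has makespan $4$.} We replace the first term by essentially its square root. Let $\bar n=\min\{n,p_{\max}\}$.

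\begin{theorem}\label{thm:main}
For fixed $m\ge2$ and $\eps>0$, \threefield{Qm}{}{C_{\max}} has a randomized algorithm with running time
\[
O(p_{\max}^{m-1+\eps}\cdot\bar n^2+n)\;\le\; O(p_{\max}^{m+1+\eps}+n).
\]
\end{theorem}

For three to five machines, a much simpler algorithm does better.

\begin{theorem}\label{thm:small}
For fixed $m\ge3$, \threefield{Qm}{}{C_{\max}} has a randomized algorithm with running time $\tO(p_{\max}^{m-1}\cdot\bar n^{(m-1)/2}+n)\le\tO(p_{\max}^{3(m-1)/2}+n)$.
\end{theorem}

Both algorithms begin by fixing the machines of all but $\tO(p_{\max})$ jobs. Theorem~\ref{thm:main} then follows from a general ILP solver (Theorem~\ref{thm:ilp}), whose proof takes up most of the paper. The solver also applies to unrelated machines, to machine capacities, and to job rejection; see Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
Variant & Earlier bound & New bound\\ \hline\hline
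\threefield{Qm}{}{C_{\max}} & $\tO(p_{\max}^{2m+2}+n)$~\cite{HS} & $O(p_{\max}^{m+1+\eps}+n)$\\
 & & $\tO(p_{\max}^{3(m-1)/2}+n)$ if $m\ge3$\\ \hline
\threefield{Rm}{}{C_{\max}} & $O(p_{\max}^{m-1}\cdot n^m)$~\cite{HoS} & $O(p_{\max}^{m-1+\eps}\cdot n^{2+\eps})$\\ \hline
\threefield{Qm}{cap}{C_{\max}} & $\tO(p_{\max}^{4m+2}+n)$~\cite{HS} & $O(p_{\max}^{m-1+\eps}\cdot n^{2+\eps})$\\ \hline
\threefield{Qm}{rej}{C_{\max}} & $\tO((p_{\max}+w_{\max})^{(m+2)(m+3)}\cdot n)$~\cite{HS} & $O(p_{\max}^{m+\eps}w_{\max}^{\eps}\cdot n^{2+\eps})$
\end{tabular}
\caption{Running times for fixed $m$ and $\eps$. All new algorithms are randomized. In the last two rows, the smaller exponent of $p_{\max}$ comes with a larger exponent of $n$.}
\label{tab}
\end{table}

\paragraph{Previous work.}
Dynamic programming solves \threefield{Qm}{}{C_{\max}} in $O(p_{\max}^{m-1}n^m)$ time~\cite{HoS}, and polynomial multiplication gives $\tO((np_{\max})^{m-1})$; see~\cite{HS}. After~\cite{HS} appeared, Bringmann, Hermelin, Koana, and Shabtay~\cite{BHKS} obtained $O(p_{\max}^{2m-2}\cdot n)$ time on identical machines, even for maximum lateness. Chen et al.~\cite{CHLMZ} gave a randomized $(1+\alpha)$-approximation for related machines in $\tO(n+\alpha^{-(m-1)})$ time. We know of no earlier exact algorithm with running time $p_{\max}^{m+O(1)}n^{O(1)}$, where the constants in the exponents are independent of $m$. For $m=2$ the problem is essentially subset sum, so~\cite{CMZ,JM} are the relevant results, and we claim an improvement only for $m\ge3$.

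Our solver shares much of its geometry with~\cite{CMZ,JM}, which build on Conlon, Fox, and Pham~\cite{CFP}. Those papers lift the items to a lattice of constant rank, repair rounding errors with a small reserve of items, and treat the boundary of the resulting polytope using Macbeath regions~\cite{Mac}. Our rule for deleting options, and our use of short sums to bound the depth of the recursion, have close counterparts in~\cite{CMZ}. Random orders were used for knapsack in~\cite{BC,HX}.

The new difficulty is the following. With two options per item, an item whose second option is rarely used can be split off and handled by a convolution. With three options, a job can have one rare option and two common ones, and then it cannot be split off. We therefore use the geometry only to discard states of a dynamic program. The ages of Section~\ref{sec:nodes} and the merging procedure of Section~\ref{sec:prune} are what make this possible.

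\section{Multiple-choice ILPs}

Suppose that each job $j\in[n]$ has a nonempty list $L_j\subseteq[m]$ of \emph{options}. Option $i$ of job $j$ has a \emph{load} $A_{i,j}\in\prod_{k=1}^d\{0,\dots,\Delta_k\}$ and a \emph{cost} $c_{i,j}\in\{0,\dots,c_{\max}\}$, where $\Delta_k,c_{\max}\ge1$. Given $t\in\ZZ^d$, the \textsc{ILP-choice} problem is
\[
\min\Big\{\sum_{j}\sum_{i\in L_j}c_{i,j}x_{i,j}\;:\;\sum_{j}\sum_{i\in L_j}A_{i,j}x_{i,j}\le t,\quad\sum_{i\in L_j}x_{i,j}=1\ \ \forall j,\quad x_{i,j}\in\{0,1\}\Big\}.
\]
Let $V=\Delta_1\cdots\Delta_d$. We prove the following in Sections~\ref{sec:coord}--\ref{sec:prune}.

\begin{theorem}\label{thm:ilp}
For fixed $m$, $d$, and $\eps>0$, \textsc{ILP-choice} has a randomized algorithm with running time $O(n^2V\cdot(nVc_{\max})^\eps)$. The algorithm never returns an infeasible solution.
\end{theorem}

We use the following classical results.
\begin{enumerate}
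\item[(T1)] Mixed integer programs with a fixed number of integer variables are solvable in polynomial time~\cite{Len}.
\item[(T2)] For rational polytopes of bounded encoding length, separation and linear optimization are polynomially equivalent~\cite{GLS}. With polynomially many linear optimizations over a full-dimensional polytope, one can find a basis inside it such that each of its points has coefficients in $[-2,2]$ in this basis (a \emph{barycentric spanner})~\cite{AK}.
\item[(T3)] If $k$ elements get independent uniform weights from $[10k]$, then any given nonempty family of subsets has a unique lightest member with probability at least $9/10$~\cite{MVV}.
\item[(T4)] The Chernoff--Hoeffding bounds hold for sampling without replacement~\cite{Hoe}.
\item[(T5)] Given $k$ distinct positive integers of size at most $R$, every multiple of their greatest common divisor that is at least $2R^2/k$ is a nonnegative integer combination of them~\cite{EG}.
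\end{enumerate}

\section{Makespan minimization on related machines}

In this section we prove Theorem~\ref{thm:small} and derive Theorem~\ref{thm:main} from Theorem~\ref{thm:ilp}. Write $p=p_{\max}$ and $q=\sum_iq_i$, and assume $p\ge2$. Let $\tau_i=p([n])\,q_i/q$ be the proportional share of machine $i$.

Greedy packing never fails for the makespan bound $(p([n])+mp)/q$. So in an optimal schedule machine $i$ has load at most $\tau_i+mp\,q_i/q$. Since the loads sum to $\sum_i\tau_i$, each load is within $mp$ of its share.

We first reduce the number of jobs. The proof opens with a standard pigeonhole argument; compare~\cite{PRW}.

\begin{lemma}\label{lem:kernel}
In $O(n+p)$ time we can assign all but $O(p\log^2p)$ jobs to machines so that some optimal schedule extends this assignment.
\end{lemma}

\begin{proof}
Cut the job sequence into $m$ consecutive pieces to get a schedule $\sigma_0$ in which every load is within $p$ of its share. Let $\sigma$ be an optimal schedule that agrees with $\sigma_0$ on as many jobs as possible. For $a\ne b$, let $X_{ab}=\sigma_0^{-1}(a)\cap\sigma^{-1}(b)$, and let $I_a=\bigcup_{c\ne a}X_{ca}$. Then $p(X_{ab})\le p(I_a)+(m+1)p$.

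We claim that $|X_{ab}|<(m+2)p$. Otherwise, any $p$ jobs of $X_{ab}$ have total at most $p(I_a)$. For each of their $p+1$ prefix sums, consider the first prefix sum of $I_a$ that reaches it. The excess lies in $\{0,\dots,p-1\}$, so two excesses are equal. This gives nonempty sets $X\subseteq X_{ab}$ and $I\subseteq I_a$ with $p(X)=p(I)$. Moving $X$ to $a$ and $I$ to $b$ preserves all loads and increases the agreement with $\sigma_0$, a contradiction.

Split each $\sigma_0^{-1}(a)$ into $O(\log^2p)$ groups, according to the dyadic range of the processing time and the dyadic range of its multiplicity in $\sigma_0^{-1}(a)$. Consider a group with $k$ distinct processing times, all in $[S,2S)$, and let $\kappa=\lceil10m^2p/k\rceil$. If some multiplicity is below $2\kappa$, the group has $O(p)$ jobs, and we leave all of them free. Otherwise we leave free two disjoint pools, each with $\kappa$ jobs of every processing time, and assign the rest of the group to $a$.

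In the second case, it suffices to replace the intersections of the group with the sets $X_{ab}$, $b\ne a$, by disjoint sets of free jobs with the same totals. Each total is below $2S(m+2)p$. Take jobs from the first pool until the remainder is at most $8S^2/k+2S$. This uses at most $2(m+2)p$ jobs. The remainder is a nonnegative integer combination of the $k$ processing times: this is clear if no job was taken, and follows from (T5) otherwise. The combination has at most $8S/k+2\le10p/k$ terms, and we take them from the second pool. By the choice of $\kappa$, the pools suffice for all $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:kernel}. The optimal makespan is one of the $O(p)$ numbers $k/q_i$ with $k\in\ZZ$ and $|k-\tau_i|\le mp$, and we find it by binary search. To test a value $C$, give machine $i$ capacity $\lfloor q_iC\rfloor$ minus its fixed load. Then minimize the load of the free jobs on machine $m$, subject to the capacities of the other machines. This is an instance of \textsc{ILP-choice} with $O(\bar n\log^2p)$ jobs, $V=p^{m-1}$, and $c_{\max}=p$. We solve it by Theorem~\ref{thm:ilp} with a smaller $\eps$, repeating $O(\log p)$ times so that all tests succeed with probability at least $2/3$.
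\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Apply Lemma~\ref{lem:kernel}, and fix an optimal extension. Let $n'$ be the number of free jobs, and let $\tau_i'$ be $\tau_i$ minus the fixed load of machine $i$. Order the free jobs randomly, and halve this sequence recursively into blocks. By (T4) and a union bound, with probability at least $2/3$ every block of $k$ jobs contributes $k\tau_i'/n'\pm O(p\sqrt{k\log p})$ to every machine $i$ in the fixed extension.

For each block, bottom up, we store attainable load vectors of the first $m-1$ machines that lie in this box. They are obtained from the two halves of the block by one FFT, in $\tO((p\sqrt k)^{m-1})$ time. Since $m\ge3$, a level costs $\tO((n'/k)(p\sqrt k)^{m-1})\le\tO((p\sqrt{n'})^{m-1})$. We pick the best vector of the top block and trace it back.
\end{proof}

\section{Unrelated machines and two variants}

In \threefield{Rm}{}{C_{\max}}, job $j$ takes integer time $p_{i,j}\le p_{\max}$ on machine $i$. We test a makespan value as in the proof of Theorem~\ref{thm:main}, but with all jobs free.

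In \threefield{Qm}{cap}{C_{\max}}, each machine also has an upper bound on its number of jobs. This adds $m$ rows with $\Delta_k=1$ and leaves $V$ unchanged. In \threefield{Qm}{rej}{C_{\max}}, jobs have positive integer weights at most $w_{\max}$, and jobs up to a given total weight may be rejected. Here we use one row per machine, and an additional option whose cost is the weight of the job.

In all three cases the optimal makespan is $k$ or $k/q_i$ for an integer $k\le np_{\max}$. So $m$ binary searches find it, and Theorem~\ref{thm:ilp} gives the following.

\begin{corollary}
For fixed $m\ge2$ and $\eps>0$, \threefield{Rm}{}{C_{\max}} and \threefield{Qm}{cap}{C_{\max}} can be solved in randomized time $O(p_{\max}^{m-1+\eps}n^{2+\eps})$, and \threefield{Qm}{rej}{C_{\max}} in randomized time $O(p_{\max}^{m+\eps}w_{\max}^\eps n^{2+\eps})$.
\end{corollary}

\section{Coordinates and reserves}\label{sec:coord}

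We now begin the proof of Theorem~\ref{thm:ilp}. The algorithm makes the optimum unique and runs a dynamic program over the jobs in random order. Concentration alone would leave about $n^{d/2}V$ states per step. To get down to about $V$, we use each partial assignment to predict the options of the remaining jobs. From the prediction we compute a \emph{key} that has only about $V$ possible loads. If many states have keys of the same load, then we can either discard one of them, or certify that one of them has more room for exchanges than was known before. A state with too much room cannot lead to a unique optimum.

\paragraph{Normalization.}
We may assume $0\le t_k\le n\Delta_k$. For each row $k$ we add slack jobs of cost zero, each contributing either $0$ or a fixed amount to that row: $n$ jobs with amount $\Delta_k$, and one for each power of two up to $\Delta_k$. We may then require the total load to equal $t$. We keep writing $n$ for the number of jobs. Among options of a job with equal loads, we keep only a cheapest one. Finally, we multiply all costs by $11mn^2$ and add independent uniform numbers from $[10mn]$.

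The algorithm will only output solutions of load $t$, and it is stopped if it exceeds its time bound. So in the analysis we may assume that the instance is feasible and, by (T3), that it has a unique optimum $x^*$.

An \emph{assignment} $x$ selects an option $x_j$ for each job. Let $v(j,a)\in\ZZ^{d+1}$ be the load of option $a$ of job $j$ followed by its cost, and let $v(x)=\sum_jv(j,x_j)$. Write $y\preceq y'$ if the vectors $y$ and $y'$ have equal loads and the cost of $y$ is at most that of $y'$. Uniqueness means
\begin{equation}\label{eq:unique}
v(x)\preceq v(x^*)\quad\Longrightarrow\quad x=x^*.
\end{equation}

Let $N=(nVc_{\max})^{O(1)}$ bound $n$, $V$, and all entries of all $v(j,a)$. Fix a small $\delta>0$, and put
\[
g=\lceil N^\delta\rceil,\qquad\lambda=\lceil\log N\rceil .
\]
From now on, hidden constants may depend on $m$, $d$, and $\delta$. By increasing $N$ to a large constant if necessary, we assume that each such constant is below $\lambda$, and that each fixed power of $\lambda$ that occurs is below each fixed positive power of $g$ that occurs.

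A sequence of vectors is \emph{dissociated} if its subset sums are distinct. Fix $s=O(\lambda)$ with $2^s>(2sN+1)^{d+1}$. Then a dissociated sequence of integer vectors in $[-N,N]^{d+1}$ has fewer than $s$ terms. Let $\langle D\rangle_k$ denote the set of integer combinations of $D$ whose coefficients have $\ell_1$-norm at most $k$.

The first lemma provides coordinates in which short relations are visible. Its proof uses the familiar device of factoring out short kernel vectors; compare~\cite{TV}.

\begin{lemma}\label{lem:coord}
Given a set $D$ of integer vectors in $[-N,N]^{d+1}$, we can compute in $\tO(|D|+1)$ time a set $G\subseteq D$ with $|G|<s$, a homomorphism $\pi:\ZZ^k\to\ZZ^{d+1}$ with $k=O(1)$, and a map $\psi:D\to\ZZ^k$ with $\pi(\psi(e))=e$. With $B=\conv(\{0\}\cup\pm\psi(G))$, they satisfy:
\begin{enumerate}
\item[(a)] $\psi(D)\subseteq sB$;
\item[(b)] if $\sum_{e\in D}n_ee=0$ for integers with $\sum|n_e|\le g$, then $\sum n_e\psi(e)=0$;
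\item[(c)] $\pi(\alpha B\cap\ZZ^k)\subseteq\langle G\rangle_{\alpha+g^3}$ for all $\alpha\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain $G$, initially empty, and a subspace $S\subseteq\RR^G$ spanned by \emph{relations}, that is, by vectors $\rho\in\ZZ^G$ with $\sum\rho_ee=0$. Identify $\ZZ^G/(S\cap\ZZ^G)$ with $\ZZ^k$. Let $\pi$ be the induced evaluation map, and let $B$ be the image of the $\ell_1$ unit ball of $\RR^G$.

Go through the elements $e\in D$. If $e\notin\pi(sB\cap\ZZ^k)$, add $e$ to $G$. After each addition, as long as $g^2B$ contains a nonzero point of $\ker\pi$, add an integer preimage $\rho$ of that point to $S$.

An added element is not a signed sum of earlier ones. So $G$ is dissociated, and fewer than $s$ elements and fewer than $s$ relations are added. Whenever the inner loop ends, take $k$ elements of $G$ whose classes are linearly independent. Their combinations with coefficients in $\{0,\dots,g\}$ have distinct values, since $kg\le g^2$. Hence $g^k\le(2g^2N+1)^{d+1}$ and $k=O(1)$. In between, $k$ is larger by at most one.

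At the end, each $e\in D$ has a unique preimage in $sB\cap\ZZ^k$, which we call $\psi(e)$. For $e\in G$ this is the class of $e$. Thus (a) holds, and (b) follows from $gs\le g^2$.

For (c), each added relation has the form $\rho=\beta+\sigma$, with $\|\beta\|_1\le g^2$ and $\sigma$ in the previous subspace. Modulo $\ZZ\rho$, every point of the new subspace is therefore within $\ell_1$-distance $g^2$ of the previous one. By induction, every point of $S$ is within $sg^2\le g^3$ of $S\cap\ZZ^G$. A point of $\alpha B\cap\ZZ^k$ has an integer preimage within distance $\alpha$ of $S$, and hence one of norm at most $\alpha+g^3$.

Reducing each relation modulo the earlier ones keeps its norm below $2^sg^2$. So the quotients can be computed in polylogarithmic time by Hermite normal forms, and each test takes polylogarithmic time by (T1).
\end{proof}

Given lists $L_j$, a job is \emph{active} if $|L_j|\ge2$. Its \emph{moves} are the vectors $v(j,a)-v(j,b)$ with $a,b\in L_j$. Let $D(F)$ be the set of moves of the jobs in $F$. A \emph{switch} for a vector $e$ is a set of jobs with two choices of options from their lists, called on and off, such that going from off to on adds $e$ to the total vector.

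\begin{lemma}\label{lem:core}
Given lists and an integer $Q\ge g^8$, we can compute in $\tO(nQ)$ time a \emph{core} $F$, consisting of all but at most $2s^2Q$ active jobs, with the following property. For every $e\in D(F)$ and every set $X$ of at most $Q$ jobs, $F\setminus X$ contains a switch for $e$ with at most $sg^7$ jobs.
\end{lemma}

\begin{proof}
Let $F_0$ be the set of active jobs. Apply Lemma~\ref{lem:coord} to $D(F_i)$ to get $G_i$, $\pi_i$, and $B_i$. Obtain $F_{i+1}$ by removing, for each element of $G_i$, one job that has this move.

For $i=0,2Q,\dots,2(s-1)Q$, test whether every element of $D(F_i)$ is the image under $\pi_{i+2Q}$ of a lattice point in $s^2B_{i+2Q}$. By (a), a failed test yields a move in $D(F_i)\setminus\langle D(F_{i+2Q})\rangle_s$. If all $s$ tests failed, these moves would form a dissociated sequence. So some test succeeds, and we let $F=F_i$.

Let $X'$ be any set of fewer than $2Q$ jobs. It misses $F_k\setminus F_{k+1}$ for some $i\le k<i+2Q$. By (a) and (c), we have $D(F)\subseteq\langle D(F_{i+2Q})\rangle_{2g^3}$ and $D(F_{i+2Q})\subseteq\langle G_k\rangle_{2g^3}$. Therefore
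\begin{equation}\label{eq:robust}
D(F)\subseteq\langle D(F\setminus X')\rangle_{g^7}.
\end{equation}

Now let $e$ and $X$ be given. Remove $g^7$ layers from $F\setminus X$, one after another. Each layer consists of the jobs of a maximal dissociated sequence of moves from distinct remaining jobs. Let $X'$ be the union of $X$ and the layers, so that $|X'|<2Q$. By maximality, each move in $D(F\setminus X')$ is a signed subset sum of the sequence of every layer. By~\eqref{eq:robust}, $e$ is a sum of at most $g^7$ such moves. Realizing each of them in its own layer gives the switch.
\end{proof}

\section{Shrinking the lists}\label{sec:nodes}

Order the jobs uniformly at random. In this section we fix a nonempty prefix $P$ of the order, and put $\zeta=|P|/n$. We use two weightings of the jobs: $\mu^P$ is the indicator of $P$, and $\mu^\zeta$ is constantly $\zeta$. We also fix $h\in\{g^{11},g^{m+13}\}$, and put
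\[
Q=\lceil hg^{m+1}/\zeta\rceil,\qquad H=hg^{m+2}.
\]

\paragraph{Nodes.}
A \emph{node} $\nu$ specifies, for every job $j$, a nonempty sublist $L_j$ of its original list, an \emph{age}, and an integer vector $\phi(j,a)$ for each $a\in L_j$. The first $d+1$ coordinates of $\phi(j,a)$ are $v(j,a)$. We write $[y]$ for the first $d+1$ coordinates of a vector $y$. The node also maps each assignment $x$, job by job, to an assignment $x^\nu$ with $x_j^\nu\in L_j$, where $x_j^\nu=x_j$ whenever $x_j\in L_j$. A node without active jobs is a \emph{leaf}, and any other node is \emph{inner}.

The vectors $\phi(j,a)-\phi(j,b)$ with $a,b\in L_j$ are the \emph{lifted moves} of $j$. Let $\Lambda$ be the lattice generated by all lifted moves, and let $E$ be its real span. Put $h_j=hg^{\mathrm{age}(j)}$, and let
\[
K=\conv\{h_je\;:\;j\in[n],\ e\text{ a lifted move of }j\}.
\]
This is a symmetric convex body in $E$. For a linear functional $u$, define the \emph{regret}
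\[
\reg_u(j,a)=\max_{b\in L_j}u(\phi(j,b)-\phi(j,a)).
\]
Note that $|u(\phi(j,a)-\phi(j,b))|\le\max\{\reg_u(j,a),\reg_u(j,b)\}$. Only the restriction of a functional to $E$ will matter.

To \emph{clean} a family of lists, compute a core $F$ by Lemma~\ref{lem:core} and cut every list outside $F$ down to one option. Then apply Lemma~\ref{lem:coord} to $D(F)$, and append a block of coordinates to each $\phi(j,a)$. The block is $\psi(v(j,a)-v(j,\min L_j))$ for $j\in F$, and zero otherwise. By Lemma~\ref{lem:coord}(b), the new block of the lift of a move $e$ is $\psi(e)$. The \emph{root} is obtained by cleaning the original lists, starting from $\phi=v$ and ages zero, and keeping the first option of each job outside the core.

Let $\nu$ be an inner node, and let $U$ be a set of at most $\dim E$ functionals. Call $U$ \emph{flat} if $|u(y)|\le g^{-1/2}$ for all $u\in U$ and $y\in K$. If $U$ is not flat, it defines a \emph{child} $\nu'$ as follows. Let $\reg=\sum_{u\in U}\reg_u$, and let $a_j$ be the first option in $L_j$ that minimizes $\reg(j,\cdot)$.
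\begin{enumerate}
\item Let $q$ be the least age of a job $j$ that has a lifted move $e$ with $h_j|u(e)|>g^{-1/2}$ for some $u\in U$.
\item From each job $j$ of age $q$, delete all options $a\ne a_j$ with $\reg(j,a)>1/(gh_j)$. Increase by one the age of every job that loses an option.
\item Clean the lists, keeping $a_j$ for each job outside the core.
\end{enumerate}
We let $x_j^{\nu'}=x_j^\nu$ if this option survives, and $x_j^{\nu'}=a_j$ otherwise. This never increases $\reg$. Observe also that if a job of age $q$ stays active, then all its remaining options have $\reg$ at most $1/(gh_j)$, with $h_j$ taken at $\nu$. We call the edge from $\nu$ to $\nu'$ a \emph{$q$-step}.

\begin{lemma}\label{lem:depth}
There are constants $\ell,r\ge1$ such that every node has depth at most $\ell$, and its vectors have at most $r$ coordinates.
\end{lemma}

\begin{proof}
Consider a part of a path that has no $q'$-step with $q'<q$. Along it, no job enters age $q$, and an active job of age $q$ keeps its list for as long as it stays active and of age $q$. Take $T\le g^{1/4}$ of the $q$-steps on this part. Let $e_i$ and $u_i$ be the move and the functional found in the first instruction of the $i$th of them, and let $\hat e_k$, for $k\ge i$, be the lift of $e_k$ at that time. Then
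\[
|u_i(\hat e_i)|>\frac{g^{-1/2}}{hg^q}\qquad\text{and}\qquad|u_i(\hat e_k)|\le\frac{g^{-1}}{hg^q}\quad\text{for }k>i.
\]
Suppose that $\sum_{k\ge i}n_ke_k=0$ for integers with $|n_k|\le g^{1/4}$ and $n_i\ne0$. By Lemma~\ref{lem:coord}(b), this relation holds in every block, so $\sum n_ku_i(\hat e_k)=0$. But the first term outweighs all the others together. Hence the combinations of $e_1,\dots,e_T$ with integer coefficients in $[0,g^{1/4}]$ are distinct, and $g^{T/4}\le(2gN+1)^{d+1}$.

So the part has at most $T_0=O(1)$ many $q$-steps. Active jobs have age at most $m-2$, so the depth is at most $(T_0+1)^{m-1}$. Each cleaning adds $O(1)$ coordinates.
\end{proof}

For an edge leaving $\nu$ and a weighting $\mu$, let $\Reg_\mu(x)=\sum_j\mu_j\reg(j,x_j^\nu)$. We say that $x$ \emph{fits} a node under $\mu$ if $\Reg_\mu(x)\le\lambda$ on every edge from the root to that node.

\paragraph{The sampling event.}
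Every set $U$ used by the algorithm will have polylogarithmic encoding length. A node is determined by $|P|$, $h$, and at most $\ell$ such sets. So all nodes belong to a family of size $2^{\lambda^{O(1)}}$ that does not depend on the random order. For a fixed $f:[n]\to[0,1]$, (T4) gives
\begin{equation}\label{eq:sample}
\sum_{j\in P}f(j)\le2\zeta\sum_{j\in[n]}f(j)+g\qquad\text{and}\qquad\zeta\sum_{j\in[n]}f(j)\le2\sum_{j\in P}f(j)+g
\end{equation}
with probability $1-2^{-\Omega(g)}$. We apply this to two kinds of functions: for each node, the indicator of the active jobs left out of a core on the way to it; and for each edge leaving a node $\nu$, the function $j\mapsto\min\{1,g\reg(j,x_j^{*\nu})\}$. With probability at least $9/10$, all these inequalities hold for all prefixes, and we assume this from now on. In particular:
\begin{equation}\label{eq:transfer}
\text{if $\max_Ku=O(1)$ for all $u\in U$, then }\ \Reg_{\mu^P}(x^*)=O(1)\iff\Reg_{\mu^\zeta}(x^*)=O(1).
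\end{equation}
Indeed, all regrets are then $O(1/h)$, so the truncation at $1$ has no effect.

\begin{lemma}\label{lem:fit}
If $x$ fits $\nu$ under $\mu\in\{\mu^P,\mu^\zeta\}$, then
\[
\sum_{j\text{ active},\ x_j\notin L_j}\mu_j/h_j=O(\lambda)\qquad\text{and}\qquad\sum_{j:\ x_j\notin L_j}\mu_j\le H.
\]
\end{lemma}

\begin{proof}
If $x_j$ was deleted because of its regret, then $j$ aged on that edge. So this regret exceeds $1/h_j$ for the present value $h_j\le hg^m$. Summing over at most $\ell$ edges, the sum of $\mu_j/h_j$ over these jobs is $O(\lambda)$, and their weight is $O(\lambda hg^m)$. Any other job with $x_j\notin L_j$ was left out of a core and is inactive. By~\eqref{eq:sample}, such jobs have weight $O(\zeta s^2Q+g)=O(s^2hg^{m+1})$.
\end{proof}

\paragraph{Geometry at an inner node.}
For a weighting $\mu$, let
\[
\phi_\mu(x)=\sum_j\mu_j\phi(j,x_j^\nu),\qquad Z_\mu=K+\sum_j\mu_j\conv\{\phi(j,a):a\in L_j\}.
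\]
The polytope $Z_\mu$ is full-dimensional in a translate of $E$, and interiors are taken there. For $z$ in this translate, the \emph{slack} of a functional $u$ is $\slk_z(u)=\max_{y\in Z_\mu}u(y-z)$. It is affine in $z$, and
\begin{equation}\label{eq:slack}
\slk_{\phi_\mu(x)}(u)=\max_Ku+\sum_j\mu_j\reg_u(j,x_j^\nu).
\end{equation}
An interior point $z$ defines the norm $\|y\|_z=\max\{|u(y)|:\slk_z(u)\le1\}$ on $E$. Its unit ball is the Macbeath region $M(z)=(Z_\mu-z)\cap(z-Z_\mu)$. We have $|u(y)|\le\|y\|_z\slk_z(u)$. If $\slk_{z'}\ge\alpha\slk_z$ for all functionals, then $M(z')\supseteq\alpha M(z)$.

The \emph{frame} $U_z$ is a barycentric spanner of $\{u\in E^*:\slk_z(u)\le1\}$, computed by a fixed deterministic procedure. Linear optimization over $Z_\mu$ takes $\tO(n)$ time and provides a separation oracle for this set. So by (T2), if $z$ has polylogarithmic encoding length, then so does $U_z$, and it is found in $\tO(n)$ time. We have
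\begin{equation}\label{eq:frame}
\max_{u\in U_z}|u(y)|\le\|y\|_z\le2r\max_{u\in U_z}|u(y)|.
\end{equation}
In particular, if $U_z$ is flat, then $M(z)\supseteq(\sqrt g/2r)K$. Call a point $z$ \emph{deep} if $z+g^{1/3}K\subseteq Z_\mu$.

Finally, let
\[
y_\nu(x)=\sum_{j\in P}\big(v(j,x_j)-v(j,x_j^\nu)\big)
\]
be the contribution of the deleted options that $x$ uses on $P$. A vector $\eta\in\Lambda$ is a \emph{certificate} for $x$ at $\nu$ if
\[
y_\nu(x')+[\eta]\preceq y_\nu(x)\quad\text{for some $x'$ that fits $\nu$ under $\mu^P$.}
\]
Informally, $x$ could use the deleted options of $x'$ in place of its own, provided that the active jobs make up the difference $\eta$. This notion depends only on the restriction of $x$ to $P$.

\begin{lemma}\label{lem:deep}
Let $\nu$ be an inner node that $x^*$ fits under $\mu^\zeta$, let $\eta$ be a certificate for $x^*$ at $\nu$, and let $\mu\in\{\mu^P,\mu^\zeta\}$. Then $\phi_\mu(x^*)+\eta$ is not deep in $Z_\mu$.
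\end{lemma}

\begin{proof}
Suppose that it is deep, and let $x'$ be as in the definition of a certificate. Let $X'$ consist of the active jobs $j\in P$ with $x_j'\notin L_j$, and $X^*$ of the active jobs $j\notin P$ with $x_j^*\notin L_j$. By Lemma~\ref{lem:fit}, $|X'\cup X^*|=O(\lambda hg^m/\zeta)\le Q/2$. We construct an assignment $o$, with all $o_j\in L_j$, such that $v(o)=v(x^{*\nu})+[\eta]$.

First let $o$ agree with $x'^\nu$ on $X'$ and with $x^{*\nu}$ on $X^*$. Let $G$, $\pi$, and $B$ come from the cleaning that produced $\nu$. By Lemma~\ref{lem:core}, we can pick $4g^3$ switches for each element of $G$, disjoint from each other and from $X'\cup X^*$. For each element, turn half of its switches on and half off. Pick one further active job $j_0$, for instance from one more switch for a nonzero move, and set $o_{j_0}\ne x_{j_0}^*$. The switches and $j_0$ use at most $4s^2g^{10}+1\le h\le Q/2$ jobs.

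Let $Y$ be the set of jobs assigned so far. By Lemma~\ref{lem:fit}, and since $\mu_j\le\zeta$ on $X^*$,
\[
\sum_{j\in Y}\mu_j/h_j=O(\lambda),\qquad\xi:=\sum_{j\in Y}\big(\phi(j,o_j)-\phi(j,x_j^{*\nu})\big)\in O(\lambda)K.
\]
Let $\Pi_j=\conv\{\phi(j,a)-\phi(j,x_j^{*\nu}):a\in L_j\}$. Then $0\in\Pi_j\subseteq K/h_j$, so deepness gives
\[
\eta+g^{1/3}K\subseteq\sum_{j\notin Y}\Pi_j+O(\lambda)K.
\]
Cancelling the common convex summand shows that $\eta-\xi\in\sum_{j\notin Y}\Pi_j$. A basic fractional assignment of the jobs outside $Y$ that attains this point splits at most $r$ jobs. Round these arbitrarily to complete $o$.

The error $\eta-\sum_j(\phi(j,o_j)-\phi(j,x_j^{*\nu}))$ lies in $\Lambda$, and its last block lies in $rsB$. On $\Lambda$, the map $\pi$ sends the last block to the first $d+1$ coordinates. By Lemma~\ref{lem:coord}(c), these coordinates of the error form a vector of $\langle G\rangle_{2g^3}$. Flipping switches adds exactly this vector, after which $v(o)=v(x^{*\nu})+[\eta]$.

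Now obtain $x$ from $o$ by using $x_j'$ for all $j\in P$ with $x_j'\notin L_j$, and $x_j^*$ for all $j\notin P$ with $x_j^*\notin L_j$. Then
\[
v(x)=v(x^*)-y_\nu(x^*)+y_\nu(x')+[\eta]\preceq v(x^*).
\]
Since $x_{j_0}\ne x_{j_0}^*$, this contradicts~\eqref{eq:unique}.
\end{proof}

\section{Predicting and pruning}\label{sec:prune}

Call an assignment \emph{good} if it agrees with $x^*$ on $P$ and differs from $x^*$ on at most $g^{m+13}/\zeta$ jobs. A good assignment satisfies
\begin{equation}\label{eq:window}
\zeta\,|v(x)_k-t_k|\le g^{m+13}\Delta_k\qquad\text{for all }k\in[d].
\end{equation}
We first show that the prefix of $x^*$ predicts the rest. The argument is a form of Occam's razor~\cite{BEHW}.

\begin{lemma}\label{lem:predict}
In $\tO(ng^{m+12}/\zeta)$ time, we can either reject a given assignment of $P$ or extend it to all jobs. The restriction of $x^*$ to $P$ is extended to a good assignment.
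\end{lemma}

\begin{proof}
Use $h=g^{11}$ and $\mu=\mu^P$, and start at the root. At an inner node, compute the frame at $\phi_\mu(x)$, which is an interior point determined by the given assignment $x$ of $P$. Reject if the frame is flat, and otherwise go to the child it defines. At a leaf, give each job outside $P$ its only option.

We show by induction that, on its own path, $x^*$ fits every node under both weightings. If it fits $\nu$, then $0$ is a certificate for it, so the frame is not flat by Lemma~\ref{lem:deep}. By~\eqref{eq:slack}, $\max_Ku\le1$ for each $u$ in the frame, and $\Reg_{\mu^P}(x^*)\le r$. By~\eqref{eq:transfer}, $x^*$ fits the child under both weightings. At the leaf, Lemma~\ref{lem:fit} bounds the number of wrong options by $H/\zeta=g^{m+13}/\zeta$.
\end{proof}

For the rest of the section let $h=g^{m+13}$ and $\mu=\mu^\zeta$, so that $H=g^{2m+15}$. We are given a set of \emph{states}: assignments that satisfy~\eqref{eq:window} and have distinct restrictions to $P$. Our goal is to discard all but $O(gH^dV)$ states without discarding a good one.

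\paragraph{Anchors.}
Nearby points should lead to few different children, so we round them.

\begin{lemma}\label{lem:anchor}
At an inner node, each interior point $z$ of polylogarithmic encoding length can be mapped in $\tO(n)$ time to an \emph{anchor} $w$ with $\|w-z\|_z\le1/2$, so that the following holds. For every interior point $z_1$ and every $\beta\ge1$, the points $z$ with $\|z-z_1\|_{z_1}\le\beta$ and $\beta^{-1}M(z_1)\subseteq M(z)\subseteq\beta M(z_1)$ have only $O(\beta^{2r})$ distinct anchors.
\end{lemma}

\begin{proof}
Fix coordinates on the affine hull of $Z_\mu$. Let $y^{(k)}\in E$ maximize $y_k$ subject to $y_1=\dots=y_{k-1}=0$ and $|u(y)|\le1/(4r^2)$ for all $u\in U_z$. Call the maximum $\rho_k(z)$. Start with $w=z$. For $k=1,2,\dots$, add $\alpha y^{(k)}$ to $w$, where $\alpha\in[0,1]$ is least such that $w_k$ becomes a multiple of $2^{\lfloor\log_2\rho_k(z)\rfloor}$. By~\eqref{eq:frame}, $\|w-z\|_z\le1/2$.

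For the points in the statement, $\rho_k(z)=\Omega(\rho_k(z_1)/\beta)$. So the $k$th coordinates of their anchors are multiples of a common number of size $\Omega(\rho_k(z_1)/\beta)$. Any two of the anchors are at distance $O(\beta)$ in $\|\cdot\|_{z_1}$. If they agree in the first $k-1$ coordinates, their $k$th coordinates therefore differ by $O(\beta\rho_k(z_1))$. This leaves $O(\beta^2)$ choices for each coordinate.
\end{proof}

The anchor satisfies $\frac12\slk_z\le\slk_w\le\frac32\slk_z$.

\paragraph{Paths.}
Each state $x$ keeps a path from the root to a leaf, with a certificate $\eta$ at every inner node. Its \emph{position} at such a node is $z=z_0(x)+\eta$, where $z_0(x)=\phi_\mu(x)$.

When $x$ arrives at a node, we discard it unless it fits the node under $\mu^P$. Otherwise $x$ \emph{enters} the node, with $\eta=0$. At an inner node, it then computes the anchor $w$ of its position. If $U_w$ is flat, $x$ is discarded. Otherwise it goes on to the child defined by $U_w$. Children with different anchors are regarded as different nodes.

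Let $\theta=\lceil g^{1/(4r\ell)}\rceil$. The \emph{rank} of a position $z$ is $\lfloor\log_\theta(1/|\det U_z|)\rfloor$, where the determinant is taken in a fixed basis of $E$. By~\eqref{eq:frame}, the volume of $M(z)$ is $\Theta(1/|\det U_z|)$.

A certificate changes only by a \emph{merge}, defined below. A merge uses the positions $z$ and $z'$ of two states at the same node, of equal rank. It replaces $z$ by a position $z^+$ of larger rank such that
\begin{equation}\label{eq:merge}
\tfrac14(\slk_z+\slk_{z'})\le\slk_{z^+}\le\slk_z+\slk_{z'}.
\end{equation}
The state then goes on from this node with its new position, and the rest of its path is recomputed. We will verify~\eqref{eq:merge} for each merge, assuming it for all earlier ones.

By~\eqref{eq:merge}, all positions are interior points. Their coordinates are multiples of $1/n$, so positions, anchors, and frames have polylogarithmic encoding length. Initial positions have $K\subseteq M(z)$, and all positions have $M(z)\subseteq(n+2)K$. Hence only $O(1)$ ranks occur at a node. By~\eqref{eq:merge} and induction on the rank, the position $z$ of a state $x$ satisfies
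\begin{equation}\label{eq:sandwich}
\Omega\big(\slk_{z_0(x)}(u)\big)\le\slk_z(u)\le O\big(\max_{x'}\slk_{z_0(x')}(u)\big)
\end{equation}
for every $u$, where $x'$ ranges over the states that have entered the node. For $u\in U_w$ we have $\slk_z(u)\le2$. So by~\eqref{eq:sandwich} and~\eqref{eq:slack},
\begin{equation}\label{eq:const}
\slk_z(u),\quad\slk_{z_0(x)}(u),\quad\max_Ku,\quad\text{and}\quad\Reg_{\mu^\zeta}(x)\quad\text{are all }O(1).
\end{equation}
In particular, a state fits every node on its path under both weightings.

\begin{lemma}\label{lem:survive}
A good state is never discarded while its path is being computed.
\end{lemma}

\begin{proof}
Let $x$ be good. On each edge, all regrets are $O(1/h)$ by~\eqref{eq:const}, and $x$ differs from $x^*$ on jobs of total $\mu^\zeta$-weight at most $h$. So $\Reg_{\mu^\zeta}(x^*)=O(1)$. By~\eqref{eq:transfer}, also $\Reg_{\mu^P}(x)=\Reg_{\mu^P}(x^*)=O(1)$. Hence $x$ enters every node at which it arrives, and $x^*$ fits that node under $\mu^\zeta$.

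If $U_w$ were flat, then $M(z)\supseteq\frac23M(w)\supseteq(g^{1/3}+1)K$. Since $\phi_\mu(x^*)-\phi_\mu(x)\in K$, the point $\phi_\mu(x^*)+\eta$ would be deep. But $\eta$ is also a certificate for $x^*$, which contradicts Lemma~\ref{lem:deep}.
\end{proof}

\paragraph{Keys.}
For an inner node $\nu$, let $o_\nu$ be the initial position of the first state that entered it. For a state $x$ with position $z$ at $\nu$, put
\[
\omega^\circ=z_0(x)-\tfrac12(z+o_\nu)\in E.
\]
We will choose $\omega\in\Lambda$ with
\begin{equation}\label{eq:omega}
\|\omega-\omega^\circ\|_z\le\tfrac14,\qquad\text{and set}\qquad\key_\nu(x)=y_\nu(x)+[\omega].
\end{equation}
The purpose of this choice, which is in the spirit of Minty's parametrization~\cite{Min}, is that two keys with equal loads yield a certificate for roughly the midpoint of the two positions.

We also need keys at consecutive nodes to differ in only a few possible ways, and so we define $\omega$ from the leaf upwards. At the leaf, $\omega=0$, and the key is given by the same formula. Suppose that $x$ goes from $\nu$ to $\nu'$ with anchor $w$, and that $\omega'$ has been chosen at $\nu'$. We regard $\omega'$ as a vector of the lattice $\Lambda$ of $\nu$ by dropping its last block. With $\phi$ taken at $\nu$, let
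\[
\sigma=\omega'+\sum_{j\in P}\big(\phi(j,x_j^\nu)-\phi(j,x_j^{\nu'})\big),\qquad\text{so that}\qquad\key_{\nu'}(x)=y_\nu(x)+[\sigma].
\]
The node $\nu'$ stores a list of \emph{tags} in $\Lambda$, initially empty. We look for a tag $\tau$ with
\[
|u(\omega^\circ-\sigma-\tau)|\le1/(12r)\qquad\text{for all }u\in U_w.
\]
If there is none, we add one, by writing $\omega^\circ-\sigma$ in a basis of lifted moves and rounding the coefficients. By~\eqref{eq:const}, its error under each $u\in U_w$ is $O(1/h)\le1/(24r)$. Now let $\omega=\sigma+\tau$. By~\eqref{eq:frame}, $\|\omega-\omega^\circ\|_w\le1/6$, which gives~\eqref{eq:omega}. Moreover,
\begin{equation}\label{eq:tag}
\key_\nu(x)=\key_{\nu'}(x)+[\tau].
\end{equation}

\begin{lemma}\label{lem:keys}
Every node stores $O(\lambda^r)$ tags, and the keys at the root have $O(H^dV)$ possible loads.
\end{lemma}

\begin{proof}
Fix an edge from $\nu$ to $\nu'$, and let $u\in U_w$. We claim that $u(\omega^\circ-\sigma)$ always lies in one interval of length $O(\lambda)$. The first assertion follows, since any two tags differ by at least $1/(24r)$ under some functional of $U_w$.

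By~\eqref{eq:const}, $u(\omega^\circ)$ is within $O(1)$ of $\frac12\slk_{o_\nu}(u)$. The sum over $P$ in $\sigma$ contributes at most $\Reg_{\mu^P}(x)\le\lambda$ in absolute value. It remains to show that $|u(\omega')|=O(1)$ when $\nu'$ is inner.

Regard $u$ as a functional at $\nu'$ that ignores the last block, and let $K'$ be the body of $\nu'$. Then $\max_{K'}u=O(1)$, since a job that aged on this edge contributes at most $1$, and any other job at most $\max_Ku$. Passing to $\nu'$ only shrinks lists and does not increase $\reg$. So by~\eqref{eq:slack} and~\eqref{eq:const}, $u$ has slack $O(1)$ at every initial position in $\nu'$, including $o_{\nu'}$. By~\eqref{eq:sandwich}, the same holds at every position in $\nu'$. Hence $|u(\omega'^\circ)|=O(1)$, and $|u(\omega')|=O(1)$ by~\eqref{eq:omega}.

For the second assertion, call a vector \emph{small} if its $k$th coordinate is $O(H\Delta_k)$ in absolute value for every $k\in[d]$. By Lemma~\ref{lem:fit}, $y_\nu(x)$ is small whenever $x$ fits $\nu$ under $\mu^P$. So all certificates of states are small. By Lemma~\ref{lem:fit} and~\eqref{eq:window}, the difference of two initial positions at a node is small. Therefore $\omega^\circ=\frac12(z_0(x)-o_\nu-\eta)$ is small.

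Now use induction from the leaves. If all vectors $\omega'$ at $\nu'$ are small, then so are all $\sigma$, because $[\sigma]=[\omega']+y_{\nu'}(x)-y_\nu(x)$. Then all tags of $\nu'$ are small, and so are the resulting vectors $\omega$. Since the depth is constant, all keys at the root are small.
\end{proof}

\paragraph{Merges.}
Let $x$ and $x'$ be states whose paths share an inner node $\nu$, with $\key_\nu(x')\preceq\key_\nu(x)$. From here on, primes mark the data of $x'$ at $\nu$. Put
\[
\eta^+=\eta'+\omega'-\omega,\qquad z^+=z_0(x)+\eta^+.
\]
If $x''$ witnesses that $\eta'$ is a certificate for $x'$, then
\[
y_\nu(x'')+[\eta^+]\preceq y_\nu(x')+[\omega']-[\omega]\preceq y_\nu(x).
\]
So $\eta^+$ is a certificate for $x$. Since $z_0(x)-\omega^\circ=\frac12(z+o_\nu)$ and $\eta'+\omega'^\circ=\frac12(z'-o_\nu)$, we have
\[
z^+=\tfrac12(z+z')+(\omega'-\omega'^\circ)-(\omega-\omega^\circ).
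\]
Together with~\eqref{eq:omega}, this proves~\eqref{eq:merge}. We say that a merge is \emph{available} if $z$ and $z'$ have equal rank and $z^+$ has a larger rank. Performing it replaces $\eta$ by $\eta^+$, after which we recompute the rest of the path of $x$ and all keys of $x$.

\begin{lemma}\label{lem:collision}
Among any $g+1$ states whose keys at the root have the same load, either two have the same total load on $P$, or a merge is available.
\end{lemma}

\begin{proof}
The \emph{signature} of a state is the sequence of pairs $(w,\tau)$ along its path. Two states with the same signature reach the same leaf $\nu$. By~\eqref{eq:tag}, their vectors $y_\nu$ have the same load. At a leaf, $x^\nu$ does not depend on $x$, so the two states have the same load on $P$.

Otherwise there are $g+1$ distinct signatures of length at most $\ell$, none a prefix of another. So some common prefix continues in at least $g^{1/\ell}$ different ways. The states with this prefix share an inner node $\nu$, and by~\eqref{eq:tag} their keys at $\nu$ have the same load. By Lemma~\ref{lem:keys}, we can choose $k=\Omega(g^{1/\ell}/\lambda^r)$ of them whose positions $z_1,\dots,z_k$ have distinct anchors and equal rank.

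For each $i>1$, the keys of the first and the $i$th state are comparable under $\preceq$, and so they define a point $z^+$. By~\eqref{eq:merge}, $M(z^+)$ contains $\frac14M(z_1)$ and $\frac14M(z_i)$. If no merge is available, its volume is $O(\theta)$ times the volume of either. When one symmetric convex body contains another and has $\beta$ times its volume, it lies in the $O(\beta)$-fold dilate of the smaller body. So each of the three regions lies in the $O(\theta)$-fold dilate of each of the others. Furthermore,
\[
|u(z_i-z_1)|=|\slk_{z_1}(u)-\slk_{z_i}(u)|\le4\slk_{z^+}(u)
\]
for all $u$, and hence $\|z_i-z_1\|_{z_1}=O(\theta)$. Lemma~\ref{lem:anchor} now gives $k=O(\theta^{2r})=O(g^{1/(2\ell)})$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:prune}
In $\tO(ng^{2m+14}/\zeta)$ time per given state, we can discard all but $O(gH^dV)$ states without discarding a good one.
\end{lemma}

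\begin{proof}
Insert the states one at a time into buckets, indexed by the load of the key at the root. When a bucket reaches $g+1$ states, apply Lemma~\ref{lem:collision}, trying all pairs of states and all their common nodes.

If two states have the same load on $P$, discard one whose cost on $P$ is at least that of the other. It is not good, since otherwise replacing the prefix of $x^*$ would contradict~\eqref{eq:unique}. If instead a merge is available, perform it, and reinsert the changed state if it survives. By Lemma~\ref{lem:survive}, a good state does survive. In the end every bucket has at most $g$ states, and Lemma~\ref{lem:keys} bounds the number of buckets.

Consider one state and one depth. As long as the state has no merge at a smaller depth, its node at this depth stays the same, and each of its merges there raises its rank. So there are $O(1)$ such merges. Since the depth is constant, each state is changed $O(1)$ times in all. Computing a path and its keys takes $\tO(nQ)$ time, and examining a full bucket takes $\tO(ng^2)$ time.
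\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ilp}]
Start with the assignment of the empty prefix. In round $i=1,\dots,n$, let $P$ consist of the first $i$ jobs. Extend every stored assignment by every option of the $i$th job. Apply Lemma~\ref{lem:predict}, drop the extensions that violate~\eqref{eq:window}, and apply Lemma~\ref{lem:prune}. Store the restrictions of the surviving states to $P$.

By induction, the restriction of $x^*$ is stored in every round. After the last round we output a cheapest stored assignment of load $t$, if there is one. This is $x^*$ whenever the optimum is unique and the sampling event holds, which happens with probability at least $4/5$.

Round $i$ handles $O(gH^dV)$ assignments, each in $\tO(g^{2m+14}n^2/i)$ time. The total is
\[
\tO\big(n^2V\,g^{(d+1)(2m+15)}\big).
\]
The exponent of $g$ does not depend on $\delta$, so a sufficiently small $\delta$ gives the theorem.
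\end{proof}

\section{Discussion}

For fixed $m$, we have lowered the exponent of $p_{\max}$ for \threefield{Qm}{}{C_{\max}} from $2m+2$ to $m+1+\eps$, while keeping the dependence on $n$ additive and linear. The classical dynamic program suggests $m-1$ as the natural target, and we do not reach it. The remaining factor $\bar n^2$ has two sources: we spend one round on each job, and every geometric query reads all jobs. Removing both would extend the almost-linear subset sum algorithms of~\cite{CMZ,JM} to every fixed number of machines.

Our solver uses randomness for the unique optimum and for the order of the jobs, and its hidden constants grow very quickly with $m$ and $1/\eps$. A deterministic or practical version would be of interest. It is also open whether the variants in Table~\ref{tab} admit a reduction like Lemma~\ref{lem:kernel}, which would make their dependence on $n$ linear.

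\end{document}
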